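# Tight Twin-Width Bounds for Finding Concise Local Explanations under FPT ≠ W[1]

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimum Anchor asks for a local explanation (anchor) of size at most $k$ and coverage at least $c$. It is known to be fixed-parameter tractable in $k$ plus the twin-width of the data, provided that a contraction sequence is given. We solve it in time $2^{dk/2}d^{O(k)}|I|^{O(1)}$ from a sequence of width $d\ge2$. Unless FPT = W[1], the exponent cannot be made sublinear in either parameter: there is no $2^{o(k)}|I|^{O(1)}$ algorithm for $d=4$, and no $f(d)2^{o(d)k}|I|^{O(1)}$ algorithm for any computable $f$. Here little-$o$ is effective and the polynomial has fixed degree. The first lower bound persists on a sparse class of instances where time $2^{O(\sqrt{k+c})}|I|^{O(1)}$ is achievable. Both lower bounds also hold for Dominating Set, the first already for $d=3$, which is the smallest width possible.

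## 1 Introduction

A person affected by the decision of a black-box classifier usually wants a short reason for that one decision. An *anchor* [Ribeiro *et al.*, 2018] is such a reason. It is a set of features that distinguishes the given example from every example classified differently. A good anchor is small and has large *coverage*, that is, many other examples share the given example's values on its features.

Ordyniak *et al.* [2023] formalized the search for such explanations as the problem MINIMUM ANCHOR (MA) and classified its parameterized complexity. The most general width parameter they consider is the twin-width of the incidence graph. They show that MA is fixed-parameter tractable in the twin-width plus the anchor size $k$ if an optimal contraction sequence is given. They also find that adding the coverage $c$ as a parameter never changes their classification.

We determine how far this tractability result can be improved. Let $d$ be the width of the given contraction sequence. Our results are the following (see also Table 1).

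1. For $d\ge2$, MA can be solved in time $2^{dk/2}d^{O(k)}|I|^{O(1)}$ (Theorem 8).
2. Unless FPT = W[1], MA cannot be solved in time $2^{o(k)}|I|^{O(1)}$ for $d=4$, nor in time $f(d)2^{o(d)k}|I|^{O(1)}$ for any computable $f$ (Theorem 3).
3. On a class of sparse instances, MA can be solved in time $2^{O(\sqrt{k+c})}|I|^{O(1)}$, but not in time $2^{o(k)}|I|^{O(1)}$ unless FPT = W[1] (Theorem 6). So $c$ does matter once running times are compared.
4. The bounds in items 1 and 2 also hold for DOMINATING SET, and there $d=3$ suffices for the first lower bound (Theorems 7 and 8).

| Problem | Solvable in | No $2^{o(k)}$ for | Also excluded |
|---|---|---|---|
| MA | $2^{dk/2}d^{O(k)}$ | $d=4$ | $f(d)2^{o(d)k}$ |
| MA, sparse instances | $2^{O(\sqrt{k+c})}$ | $d=4$ | |
| DOMINATING SET | $2^{dk/2}d^{O(k)}$ | $d=3$ | $f(d)2^{o(d)k}$ |

Table 1: Our results for inputs with a contraction sequence of width $d$, omitting polynomial factors. The last two columns assume FPT ≠ W[1].

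The degree of a polynomial factor is always independent of all parameters. Little-$o$ is *effective*: $\varphi(z)=o(z)$ means that there is a computable *cutoff* $T$ such that $\varphi(z)\le z/j$ for every positive integer $j$ and all $z\ge T(j)$. For background on parameterized complexity, see Cygan *et al.* [2015].

The closest earlier bounds concern domination problems. For fixed $d$, Bonnet *et al.* [2021] solve DOMINATING SET in time $2^{O(k)}n$. They exclude time $2^{o(k/\log k)}n^{O(1)}$ under the Exponential Time Hypothesis (ETH). We close this logarithmic gap using only FPT ≠ W[1], a consequence of ETH. The change of hypothesis matters, since refutations of ETH were announced in 2026; see Molter [2026] for an account. DOMINATING SET is NP-hard for $d=3$ [Bonnet and Chang, 2026a] and polynomial for $d=2$ [Bonnet and Chang, 2026b], so our width threshold for it is exact. Balabán *et al.* [2025] solve PARTIAL DOMINATING SET in time $2^{O(dk\log(dk))}n$. Our algorithm also covers that problem and removes the logarithm, at the cost of a larger polynomial factor.

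We build on several known ideas. Deriving subexponential lower bounds from logarithmic encodings goes back to Cai and Juedes [2003], and has recently been applied by Molter [2026] and Kundu *et al.* [2026]. Hard SET COVER instances with a logarithmic universe appear in the work of Lin [2019]. Used directly, they bound the twin-width only by a quantity that grows with the input. We obtain constant width by stretching every set into a path. Paths of co-matchings are used by Bonnet *et al.* [2026] for merge-width, and Bonnet and Chang [2026a] obtain width 3 by attaching many rows to common vertices. Every row in their construction contributes to the solution size, whereas we need the unused rows to cost nothing.

## 2 Problem Definition

A *classified data set (CDS)* consists of a set $F$ of features and a multiset $E$ of examples. Every example has an integer value for each feature and belongs to a class. Fix an example $x\in E$. Let $nE$ consist of the *negative* examples, whose class differs from that of $x$. Let $pE$ consist of the remaining, *positive*, examples other than $x$.

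The *incidence graph* $G$ joins a feature $f$ to an example $e$ if $e(f)\ne x(f)$. A set $A\subseteq F$ is an *anchor* for $x$ if $nE\subseteq N_G(A)$. Its *coverage* is $|pE\setminus N_G(A)|$.

> **MINIMUM ANCHOR (MA)**
>
> *Input:* A CDS, an example $x$, and integers $k,c\ge0$.
>
> *Question:* Does $x$ have an anchor with at most $k$ features and coverage at least $c$?

The vertex $x$ is isolated in $G$, and we ignore it. Every bipartite graph with sides $F$ and $nE\cup pE$ arises from a Boolean CDS in which $x$ is the all-zero example. We therefore describe instances by their graphs. We write $[n]=\{1,\dots,n\}$ and $N[A]=A\cup N(A)$, and take logarithms to base 2.

DOMINATING SET asks for a set $A$ of at most $k$ vertices with $N[A]=V(G)$. PARTIAL DOMINATING SET asks only that $|N[A]|$ reach a given threshold.

Our reductions start from MULTICOLORED CLIQUE. Its input is an $n$-vertex graph with a vertex partition $V_1,\dots,V_\kappa$, where $2\le\kappa\le n$, and it asks for a clique with one vertex in each class. It is W[1]-hard parameterized by $\kappa$ [Cygan *et al.*, 2015].

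## 3 Twin-Width and Layered Graphs

Two disjoint vertex sets are *complete* to each other if all edges between them are present, and *anticomplete* if none is. Otherwise they are *red neighbors*. A *$d$-sequence* of a graph starts with the partition into singletons and merges two parts at a time until one part remains. At all times, each part must have at most $d$ red neighbors among the other parts. The *twin-width* is the least $d$ for which a $d$-sequence exists [Bonnet *et al.*, 2022].

**Proposition 1** (Bonnet *et al.* 2024)**.** *If $G$ has twin-width at most $d$ and $\emptyset\ne X\subseteq V(G)$, then there are at most $(d+2)2^{d+1}|X|$ distinct sets $N(v)\cap X$ with $v\in V(G)$.*

All our constructions have the same shape. Suppose that the vertices of a graph are partitioned into *cells* $V(i,p,a)$, sets $W(i,p)$ of *guards*, and sets $H(p)$ of *hubs*, where $i\in[\ell]$, $p\in[h]$ and $a\in[M]$. Define *layers* and *columns* by
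$$L(i,p)=\bigcup_{a}V(i,p,a),\qquad K(p)=\bigcup_i\bigl(L(i,p)\cup W(i,p)\bigr).$$
For $r\ge0$, the graph is *$r$-layered* if the following conditions hold.

**(L1)** Each cell has one or two vertices. Guard sets and hub sets may be empty.

**(L2)** There is no edge between $L(i,p)$ and $L(i',p')$ unless $i=i'$ and $|p-p'|\le1$. In that case, which includes $p=p'$, the cells $V(i,p,a)$ and $V(i,p',a')$ are either complete for all $a\ne a'$ or anticomplete for all $a\neq a'$.

**(L3)** All guards in $W(i,p)$ have the same neighborhood, which is $L(i,p)$ or $L(i,p-1)\cup L(i,p)$.

**(L4)** The neighborhood of each hub in $H(p)$ is a union of cells of $K(p)$. Either $|H(p)|\le r$, or $H(p)$ is a single vertex that is complete to $K(p)$.

**Lemma 2.** *Given an $r$-layered graph with its partition, one can compute an $(r+3)$-sequence in polynomial time.*

*Proof.* Until the last step, hubs remain singletons and every other part lies inside one column. By (L4), such a part has at most $r$ red neighbors that are hubs. A hub in $H(p)$ can be a red neighbor only of parts of $K(p)$ that properly contain a cell, and there will never be more than two of these. In Steps 1–4 we may therefore ignore the hubs and show that each part has at most three red neighbors.

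*Step 1.* Merge each guard set into one part. By (L3), this creates no red neighbors. Then merge each two-vertex cell, in order of increasing $p$. By (L2) and (L3), the red neighbors of a part inside $V(i,p,a)$ lie inside $V(i,p\pm1,a)$. A merged cell has at most three, because the preceding cell is already a single part. A singleton has at most two, because its red neighbors must be merged cells.

We now perform Steps 2–4 for $i=1,\dots,\ell$ in turn. When round $i\ge2$ begins, the vertices of $K(p)$ with first index less than $i$ form a single part $Q(p)$. Before Step 4, its only possible red neighbors are $Q(p\pm1)$. Parts with first index greater than $i$ are not affected by the round.

*Step 2.* Initially let $Q'(p)=V(i,p,1)$. For $a=2,\dots,M$, and within each $a$ for $p=1,\dots,h$, merge $V(i,p,a)$ into $Q'(p)$.

Consider the partition just after such a merge. A guard set with first index $i$ has no red neighbors, by (L3). By (L2), a cell $V(i,p',a')$ that has not yet been absorbed has at most two, namely the parts containing $V(i,p'\pm1,a')$. Hence the only possible red pair formed by such a cell and a part $Q'(\cdot)$ consists of $V(i,p+1,a)$ and $Q'(p)$. Each $Q'(p')$ thus has at most one red neighbor besides $Q'(p'\pm1)$.

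*Step 3.* Now $Q'(p)=L(i,p)$. For $p=h,\dots,1$, merge $W(i,p)$ into $Q'(p)$ if it is nonempty. In this order, the neighborhood of each remaining guard set is still a union of parts. So the only possible red neighbors of $Q'(p)$ are $Q'(p\pm1)$.

*Step 4.* If $i=1$, rename $Q'(p)$ to $Q(p)$. Otherwise merge $Q'(p)$ into $Q(p)$ for $p=1,\dots,h$. The part just created has edges only to $Q(p-1)$, $Q(p+1)$ and $Q'(p+1)$. Every other part $Q(\cdot)$ or $Q'(\cdot)$ has edges to at most two parts.

*Step 5.* After round $\ell$, the parts are the columns and the hubs. A column has edges to at most $2+\max\{r,1\}\le r+3$ other parts, and a hub to at most one. Merge every hub into its column, and then merge the columns from left to right. No part ever has edges to more than $r+3$ others. □

## 4 Hardness Results

The main result of this section is the following.

**Theorem 3.** *Unless* FPT = W[1], *there is no algorithm that solves* MA

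*(a) in time $2^{o(k)}|I|^{O(1)}$, given a $4$-sequence of the incidence graph, or*

*(b) in time $f(d)\,2^{o(d)k}|I|^{O(1)}$ for a computable $f$, given $d$ and a $d$-sequence.*

*Both statements hold even if $c=0$ and the twin-width is exactly $4$ or $d$, respectively, so that the given sequence is optimal.*

We pass through an intermediate problem. A *cover instance* consists of a universe $U$ and sets $S^i_a\subseteq U$ for $i\in[\ell]$ and $a\in[M]$. A *solution* is a tuple $(a_1,\dots,a_\ell)$ with $\bigcup_iS^i_{a_i}=U$. The next lemma is a variant of a reduction of Lin [2019].

**Lemma 4.** *An instance of* MULTICOLORED CLIQUE *can, in polynomial time, be rejected or turned into an equivalent cover instance with $\ell\le\kappa^2$ and $b\le|U|\le2\kappa^2b$, where $b=\lceil\log n\rceil$.*

*Proof.* Reject if some two classes have no edge between them. Otherwise assign distinct $b$-element sets $C(v)\subseteq[2b]$ to the vertices, and put $\overline C(v)=[2b]\setminus C(v)$. Let
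$$U=\{(i,j)\in[\kappa]^2: i\ne j\}\times[2b].$$

For each $i\in[\kappa]$ create a family that contains, for every $v\in V_i$, the set $\bigcup_{j\ne i}\{(i,j)\}\times C(v)$. For each pair $i<j$ create a family that contains, for every edge $uv$ with $u\in V_i$ and $v\in V_j$, the set
$$\bigl(\{(i,j)\}\times\overline C(u)\bigr)\cup\bigl(\{(j,i)\}\times\overline C(v)\bigr).$$
Repeat sets until all families have the same size $M$.

Suppose that $v$ is chosen for $V_i$, and that the edge chosen for $\{i,j\}$ has endpoint $u\in V_i$. Then $\{(i,j)\}\times[2b]$ is covered if and only if $C(u)\subseteq C(v)$, that is, $u=v$. Hence solutions correspond to multicolored cliques. □

Given a cover instance and an integer $r\ge1$, split $U$ into $q=\lceil|U|/r\rceil$ blocks $U_1,\dots,U_q$ of size at most $r$. We define two instances $I^-_r$ and $I^+_r$ of MA, both with $k=\ell q$. They share the following vertices.

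- For $i\in[\ell]$, $j\in[q]$ and $a\in[M]$, there is a feature $f^i_{j,a}$.
- Each $u\in U_j$ is a negative example, adjacent to those $f^i_{j,a}$ with $u\in S^i_a$.
- For $i\in[\ell]$ and $j\in[q]$, there is a negative example $g^i_j$, adjacent to $f^i_{j,1},\dots,f^i_{j,M}$.

Both instances also contain *link* examples $e^i_{j,a}$ for $i\in[\ell]$, $j\in[q-1]$ and $a\in[M]$.

- In $I^-_r$, the link $e^i_{j,a}$ is negative. It is adjacent to $f^i_{j+1,a}$ and to all $f^i_{j,a'}$ with $a'\ne a$. We set $c=0$.
- In $I^+_r$, the link $e^i_{j,a}$ is positive. It is adjacent to $f^i_{j,a}$ and $f^i_{j+1,a}$. We set $c=\ell(q-1)(M-1)$.

**Lemma 5.** *Both $I^-_r$ and $I^+_r$ are equivalent to the cover instance. An $(r+3)$-sequence of each can be computed in polynomial time.*

*Proof.* The $k$ examples $g^i_j$ have disjoint neighborhoods. So an anchor of size at most $k$ has the form
$$A=\{f^i_{j,a(i,j)}:i\in[\ell],\ j\in[q]\}.$$
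Call a set of this form *consistent* if $a(i,j)$ does not depend on $j$.

Consider first $I^-_r$. The feature $f^i_{j,a(i,j)}$ is adjacent to all links $e^i_{j,a}$ except the one with $a=a(i,j)$. That link has a neighbor in $A$ exactly when $a(i,j+1)=a(i,j)$. Hence all links lie in $N(A)$ if and only if $A$ is consistent.

Now consider $I^+_r$, and fix $i$ and $j<q$. The number of links $e^i_{j,a}$ outside $N(A)$ is $M-1$ if $a(i,j)=a(i,j+1)$, and $M-2$ otherwise. Hence $A$ has coverage at least $c$ if and only if it is consistent.

In both instances, a consistent set with $a(i,j)=a_i$ satisfies $N(A)\cap U=\bigcup_iS^i_{a_i}$. This proves the equivalence.

Both graphs are $r$-layered with $h=2q-1$. Take $V(i,2j-1,a)=\{f^i_{j,a}\}$, $V(i,2j,a)=\{e^i_{j,a}\}$, $W(i,2j-1)=\{g^i_j\}$ and $H(2j-1)=U_j$, with all other guard and hub sets empty. Lemma 2 provides the sequences. □

Suppose that the cover instance comes from Lemma 4, that $4\le d\le\log n$, and that $r=d-3$. Then $r\le|U|$ and $d\le4r$. It follows that $|U|\le dk\le 4r\cdot\ell\cdot2|U|/r$, and hence
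$$\log n\ \le\ dk\ \le\ 16\kappa^4\lceil\log n\rceil.\tag{1}$$

*Proof of Theorem 3.* Suppose that one of the two algorithms exists. Let $\varphi$ be its little-$o$ function, with cutoff $T$. Given an instance of MULTICOLORED CLIQUE, put $J=16\kappa^4$. Put $d=4$ in case (a), and $d=\max\{4,T(J)\}$ in case (b).

If $\log n<4\max\{1,T(J)\}$, then $n$ is bounded by a computable function of $\kappa$, and we use brute force. Otherwise $d\le\log n$, and we run the algorithm on $I^-_{d-3}$ with its $d$-sequence.

In case (a), inequality (1) gives $k\ge T(J)$, so $\varphi(k)\le k/J\le\lceil\log n\rceil$. In case (b), it gives $\varphi(d)k\le dk/J\le\lceil\log n\rceil$. In both cases the exponential factor is at most $2n$, and $f(d)$ is a computable function of $\kappa$. Thus MULTICOLORED CLIQUE is fixed-parameter tractable, and FPT = W[1].

It remains to make the twin-width exactly $d$. Bipartite graphs have unbounded twin-width by Proposition 1. Deleting an edge affects at most one pair of parts in each partition, so it changes the twin-width by at most one. Edgeless graphs have twin-width 0. Hence some bipartite graph has twin-width exactly $d$, and exhaustive search finds it, with a $d$-sequence, in time computable from $d$.

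Add a disjoint copy of this graph to the instance, with one side as features and the other as positive examples. Since $c=0$, the answer is unchanged. Contracting the two graphs separately gives a $d$-sequence. It is optimal because twin-width is monotone under taking induced subgraphs. □

## 5 The Role of Coverage

Call an instance *sparse* if its incidence graph satisfies three conditions: its twin-width is at most 4, every feature has degree at most 4, and every subgraph with $t$ vertices has treewidth at most $4\sqrt t$. A treewidth bound of this kind is the usual source of subexponential algorithms on planar graphs. Here it yields one only when the coverage is included in the parameter.

**Theorem 6.** *On sparse instances,* MA *can be solved in time $2^{O(\sqrt{k+c})}|I|^{O(1)}$. Unless* FPT = W[1], *it cannot be solved on them in time $2^{o(k)}|I|^{O(1)}$, even if a $4$-sequence is given.*

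*Proof.* A set of at most $k$ features has at most $4k$ neighbors. If $|nE|>4k$, we therefore reject. If $|pE|\ge c+4k$, every such set has coverage at least $c$, so we delete the positive examples and set $c=0$.

At most $c+8k$ examples remain, and we may assume that there is at least one. Keep only one feature for each distinct neighborhood. By Proposition 1, the graph now has $O(k+c)$ vertices, so its treewidth is $O(\sqrt{k+c})$.

A tree decomposition of width $O(\sqrt{k+c})$ can be found within the claimed time [Cygan *et al.*, 2015, Chapter 7]. We apply the usual dynamic program for domination. A state records which features in the bag are chosen and which examples in the bag already have a chosen neighbor. It also counts the chosen features and the forgotten positive examples without a chosen neighbor. A negative example may be forgotten only if it has a chosen neighbor. There are $2^{O(\sqrt{k+c})}|I|^{O(1)}$ states, and a join considers pairs of states. This proves the upper bound.

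For the lower bound, we repeat the running-time argument of Theorem 3(a) with $I^+_1$. We only have to show that this instance is sparse. Its twin-width is at most 4 by Lemma 5. A feature is adjacent to one guard, at most one element of $U$, and at most two links.

Give index $j$ to $f^i_{j,a}$, $e^i_{j,a}$, $g^i_j$ and the element of $U_j$. The indices of adjacent vertices differ by at most one. Consider a subgraph with $t$ vertices. For some residue modulo $\lceil\sqrt t\rceil$, at most $\sqrt t$ of its vertices have an index with that residue. After deleting them, each component uses at most $\sqrt t$ indices.

From such a component, delete its at most $\sqrt t$ elements of $U$. Each resulting component has a single superscript $i$, and so contains at most $\sqrt t$ guards. Deleting these leaves disjoint paths. The treewidth of the subgraph is therefore at most $3\sqrt t+1\le4\sqrt t$. □

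## 6 Dominating Set

The incidence graph of MA is bipartite, and only one side can be chosen. Without these restrictions we can save one unit of width, by making every hub complete to its column.

**Theorem 7.** *Unless* FPT = W[1], *there is no algorithm that solves* DOMINATING SET

*(a) in time $2^{o(k)}|I|^{O(1)}$, given a $3$-sequence, or*

*(b) in time $f(d)\,2^{o(d)k}|I|^{O(1)}$ for a computable $f$, given $d$ and a $d$-sequence.*

*Proof.* For (b), take the graph of $I^-_r$ and turn every layer of features into a clique. The graph remains $r$-layered, and every anchor is a dominating set. Conversely, a dominating set of size at most $k$ consists of one vertex from each of the $k$ disjoint sets $N[g^i_j]$. A chosen guard can be replaced by any of its neighbors, and doing so yields an anchor. The running-time argument of Theorem 3(b) now applies.

For (a), take the cover instance from Lemma 4 and write $U=\{u_1,\dots,u_q\}$. For each $i\in[\ell]$ we build the following graph, omitting the superscript $i$ from its vertices. The index $a$ ranges over $[M]$.

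- For $j\in[q+1]$, the vertices $s_{j,a}$ form a clique $X_j$.
- For $j\in[q]$, there are edges $y_{j,a}z_{j,a}$. If $u_j\notin S^i_a$, there is also a vertex $z'_{j,a}$ adjacent to $z_{j,a}$. Let $Y_j$ consist of the $y_{j,a}$, and let $Z_j$ consist of the $z_{j,a}$ and $z'_{j,a}$.
- For $a'\ne a$, the vertex $y_{j,a}$ is adjacent to $s_{j,a'}$, and both $z_{j,a}$ and $z'_{j,a}$ are adjacent to $s_{j+1,a'}$.
- Each set $X_j$ and each set $Y_j\cup Z_j$ is the neighborhood of two new guards. Such a set together with its guards is a *group*.

Finally, add each $u_j$ as a vertex adjacent to all of $Y_j$ in each of the $\ell$ graphs. Let $k=\ell(2q+1)$ be the number of groups.

Suppose that $(a_1,\dots,a_\ell)$ is a solution. In the $i$-th graph, choose all vertices $s_{j,a_i}$. They dominate the cliques $X_j$, the guards of these cliques, and all vertices of $Y_j\cup Z_j$ whose second index is not $a_i$. For each $j\in[q]$, also choose $y_{j,a_i}$ if $u_j\in S^i_{a_i}$, and $z_{j,a_i}$ otherwise. This vertex dominates the rest of its group. Every $u_j$ is dominated because the chosen sets cover $U$.

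Conversely, let $D$ be a dominating set of size at most $k$. To dominate the guards, $D$ must meet every group. So it has exactly one vertex in each group and none in $U$. That vertex is not a guard, since the other guard of the group would be undominated.

Fix $i$ and $j\in[q]$, and let $s_{j,a}$ and $s_{j+1,a'}$ be in $D$. To dominate $y_{j,a}$, the vertex of $D$ in $Y_j\cup Z_j$ must be $y_{j,a}$ or $z_{j,a}$. To dominate $z_{j,a'}$, it must have second index $a'$. Hence $a=a'$, and $D$ uses a single second index $a_i$ throughout the $i$-th graph. If $y_{j,a_i}\in D$, then $z'_{j,a_i}$ does not exist, since it would be undominated. Thus $u_j\in S^i_{a_i}$. As every $u_j$ is dominated, $(a_1,\dots,a_\ell)$ is a solution.

The graph is $0$-layered. Its layers are $X_1,Y_1,Z_1,X_2,\dots,X_{q+1}$ in this order, and the cells are given by the second index. Assign the guards of $X_j$ to that layer, and the guards of $Y_j\cup Z_j$ to the layer $Z_j$. The column of the layers $Y_j$ then contains no guards, so its hub $u_j$ is complete to it. Lemma 2 yields a 3-sequence.

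Since $\log n\le k\le6\kappa^4\lceil\log n\rceil$, the running-time argument of Theorem 3(a) applies. □

## 7 An Algorithm for Twin-Width

We now match the order of the exponent in Theorems 3 and 7.

**Theorem 8.** *Given a $d$-sequence with $d\ge2$, the problems* MA, DOMINATING SET *and* PARTIAL DOMINATING SET *can be solved in time $2^{dk/2}d^{O(k)}|I|^{O(1)}$.*

We solve a common generalization. Given an $n$-vertex graph $G$, a set $F\subseteq V(G)$ and integer vertex weights $w$, we maximize $w(N[A])$ over all $A\subseteq F$ with $|A|\le k$. The empty set is handled separately. We may thus assume that $1\le k\le n$, and let $A$ range over multisets of size exactly $k$.

### 7.1 Overview

Like Bonnet *et al.* [2021] and Balabán *et al.* [2025], we use dynamic programming over connected sets of parts. We enumerate only the parts that contain solution vertices, and store one bit for each of these parts and their red neighbors. This alone gives a factor $2^{dk}d^{O(k)}$.

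To halve the leading term of the exponent, we evaluate only the records reached from the root. A record holding few solution vertices has few bits. If it holds many, then its bits are determined by the few solution vertices outside it, and Proposition 1 limits the possibilities.

### 7.2 Records

Let $\mathcal P_t$ be the partition with $t$ parts in the given sequence. For $X\in\mathcal P_t$, let $R_t[X]$ consist of $X$ and its red neighbors. Parts $X$ and $X'$ are *close* if $R_t[X]\cap R_t[X']\ne\emptyset$.

Let $\mu$ be a multiset of parts of $\mathcal P_t$, and put $R_t[\mu]=\bigcup_{X\in\mu}R_t[X]$. We call $\mu$ *connected* if its parts form a connected graph under closeness. A *realization* of $\mu$ is a multiset of vertices of $F$ that has as many elements in each part $X$ as $\mu$ has copies of $X$.

A *record* is a triple $(t,\mu,\mathcal U)$, where $\mu$ is connected, $1\le|\mu|\le k$ and $\mathcal U\subseteq R_t[\mu]$. Its *value* is
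$$\mathrm{val}(t,\mu,\mathcal U)=\max\Bigl\{w\bigl(N[A]\cap\textstyle\bigcup\mathcal U\bigr): A\text{ realizes }\mu\Bigr\},$$
with $\max\emptyset=-\infty$.

We seek the value of the *root*, in which $t=1$, $\mu$ consists of $k$ copies of $V(G)$, and $\mathcal U=\{V(G)\}$. If $t=n$, then $\mu$ consists of copies of one singleton, and the value is immediate.

Let $t<n$, so that $\mathcal P_{t+1}$ splits one part of $\mathcal P_t$ in two. A *refinement* $\mu'$ of $\mu$ replaces each copy of that part by one of the two pieces. There are at most $k+1$ refinements. For each of them, define the following.

- $\mathcal U'$ is the set of parts of $\mathcal P_{t+1}$ contained in members of $\mathcal U$.
- $\mathcal B$ is the set of parts $Y\in\mathcal U'$ that are complete to some part $X\ne Y$ of $\mu'$.
- $\mu_1,\dots,\mu_p$ are the components of $\mu'$ under closeness.
- $\mathcal U_i=(\mathcal U'\setminus\mathcal B)\cap R_{t+1}[\mu_i]$.

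The records $(t+1,\mu_i,\mathcal U_i)$, over all refinements, are the *children* of $(t,\mu,\mathcal U)$.

**Lemma 9.** *For every record with $t<n$,*
$$\mathrm{val}(t,\mu,\mathcal U)=\max_{\mu'}\Bigl(w\bigl(\textstyle\bigcup\mathcal B\bigr)+\displaystyle\sum_{i=1}^p\mathrm{val}(t+1,\mu_i,\mathcal U_i)\Bigr).$$

*Proof.* The realizations of $\mu$ are exactly the realizations of its refinements. A realization $A$ of $\mu'$ is the union of independently chosen realizations $A_i$ of the $\mu_i$. Every part in $\mathcal B$ is contained in $N[A]$.

Consider $Y\in\mathcal U'\setminus\mathcal B$. If $Y\notin R_{t+1}[\mu_i]$, then $Y$ is distinct from and anticomplete to every part of $\mu_i$, so $Y\cap N[A_i]=\emptyset$. The sets $R_{t+1}[\mu_i]$ are pairwise disjoint. Hence $N[A]\cap\bigcup\mathcal U$ is the disjoint union of $\bigcup\mathcal B$ and the sets $N[A_i]\cap\bigcup\mathcal U_i$. Maximizing over $\mu'$ and the $A_i$ gives the formula. □

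### 7.3 Counting the Reachable Records

A record is *reachable* if it is the root or a child of a reachable record.

**Lemma 10.** *For every reachable record $(t,\mu,\mathcal U)$, there is a set $D$ of at most $k-|\mu|$ vertices such that each $Y\in R_t[\mu]$ satisfies the following.*

*(i) Every vertex of $D$ lies outside $Y$ and is complete or anticomplete to $Y$.*

*(ii) $Y\in\mathcal U$ if and only if $Y$ has no neighbor in $D$ and is complete to no other part of $\mu$.*

*Proof.* For the root, take $D=\emptyset$. Suppose that $D$ works for $(t,\mu,\mathcal U)$, and consider a child $(t+1,\mu_i,\mathcal U_i)$ arising from $\mu'$. Obtain $D_i$ from $D$ by adding one vertex from each part of each $\mu_j$ with $j\ne i$. Then $|D_i|\le k-|\mu_i|$.

Let $Y'\in R_{t+1}[\mu_i]$, and let $Y\in\mathcal P_t$ contain $Y'$. Parts that are equal or red neighbors remain equal or red neighbors after a merge, so $Y\in R_t[\mu]$. Condition (i) for $Y'$ is inherited from $Y$ for the vertices of $D$. It holds for the new vertices because $Y'\notin R_{t+1}[\mu_j]$ for $j\ne i$.

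By definition, $Y'\in\mathcal U_i$ if and only if $Y\in\mathcal U$ and $Y'$ is complete to no other part of $\mu'$. The second requirement already implies that $Y$ is complete to no other part of $\mu$. By (i) and (ii) for $Y$, we may therefore replace the first requirement by the condition that $Y'$ has no neighbor in $D$. Finally, $Y'$ is complete to a part of $\mu_j$, where $j\ne i$, exactly when it is adjacent to the vertex picked from that part. This proves (ii) for $Y'$. □

**Lemma 11.** *There are at most $2^{dk/2}d^{O(k)}n^2$ reachable records.*

*Proof.* Each part is close to at most $d^2$ others. A connected set of at most $k$ parts is the vertex set of a walk with $2k$ steps, if a step may stay in place. For fixed $t$, there are thus at most $n(d^2+1)^{2k}$ such sets. Each admits at most $2^k$ choices of positive multiplicities with sum at most $k$. This gives $d^{O(k)}n^2$ pairs $(t,\mu)$.

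Fix such a pair, and put $s=|\mu|$ and $\tau=(d+1)(d+2)2^{d+1}$. Since $|R_t[\mu]|\le(d+1)s$, there are at most $2^{(d+1)s}\le\tau^s$ choices for $\mathcal U$.

For a second bound, let $X$ contain one vertex from each part of $R_t[\mu]$. By Lemma 10, the set $\mathcal U$ of a reachable record is determined by $N(D)\cap X$. This is a union of at most $k-s$ sets of the form $N(v)\cap X$. By Proposition 1 there are at most $\tau k$ sets of this form. So the number of choices for $\mathcal U$ is at most
$$\sum_{j=0}^{k-s}\frac{(\tau k)^j}{j!}\ \le\ \mathrm e^k\tau^{k-s}.$$

One of $s$ and $k-s$ is at most $k/2$. Hence there are at most $\mathrm e^k\tau^{k/2}=2^{dk/2}d^{O(k)}$ choices for $\mathcal U$. □

*Proof of Theorem 8.* Evaluate the root by Lemma 9, storing each computed value in a search tree. Only reachable records are evaluated, each once and with polynomial work. Lemma 11 gives the running time.

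For the two domination problems, take $F=V(G)$ and unit weights. For MA, give weight $|pE|+1$ to negative examples, $-1$ to positive examples and $0$ to features. Put $B=(|pE|+1)|nE|-|pE|$. If $A$ is an anchor with coverage $c'$, then $w(N[A])=B+c'$. If $A$ is not an anchor, then $w(N[A])\le B-1$. The instance therefore has a solution if and only if the maximum is at least $B+c$. □

## 8 Conclusion

Given a contraction sequence of width $d$, concise anchors can be found in time $2^{O(dk)}|I|^{O(1)}$. Unless FPT = W[1], the exponent cannot be made effectively sublinear in $k$, even at width 4, or in $d$, even with an arbitrary computable factor $f(d)$. On sparse instances, the coverage requirement alone causes the exponential dependence on $k$.

Two questions remain. First, our lower bound starts at width 3 for DOMINATING SET but at width 4 for MA, and we do not know whether MA has a subexponential algorithm at width 3. Second, our lower bounds fix the degree of the polynomial factor. They leave open whether, for fixed $d$, time $2^{\varepsilon k}|I|^{g(\varepsilon)}$ is achievable for every $\varepsilon>0$.
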